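# The Cost of Cutting a Rectilinear Steiner Problem in Fewer than $\sqrt n$ Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thomborson, Deneen and Shute compute a rectilinear Steiner minimal tree by cutting the $n$ input points in two and enumerating the tree edges that cross the cut. They proposed reducing the number of these cut-edges by choosing a better cut. We determine how far this can go in the worst case.

A balanced cut with one cut-edge always exists, and in polynomial time one can list cuts of which one is balanced and has $O(\sqrt n)$ cut-edges. Unless P = NP, this cannot be lowered to $c\sqrt n$, for some constant $c>0$, whatever the shape of the cuts. If a polynomial-time rule may guess bits, then $O((n/k)\log n)$ bits suffice for $k\le\sqrt n$ cut-edges. Unless NP ⊆ coNP/poly, $n^{1-\epsilon}/k$ bits do not suffice, for $k=\lceil cn^\alpha\rceil$ and any $0\le\alpha\le1/2$. Under the same assumption the trade-off disappears in three dimensions: $O(\log n)$ bits give $O(n^{2/3})$ cut-edges, but $n^{1-\epsilon}$ bits do not give $n^{2/3-\epsilon}$.

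## 1 Introduction

In 1966 Hanan showed that a shortest rectilinear network on $n$ points can be found in the grid of axis-parallel lines through them [14]. Such a network, a *Rectilinear Steiner Minimal Tree* (RSMT), is the usual model of a wire joining the pins of a circuit. Garey and Johnson proved that finding one is NP-hard [12].

Two classical exact algorithms split the points in opposite ways. Dreyfus and Wagner try all $2^n$ subsets, and in return need only one connection between a subset and the rest [5]. Thomborson, Deneen and Shute use a single vertical line, and pay by enumerating the tree edges that cross it, the *cut-edges* [21]. On uniformly random points there are $O(\sqrt n)$ of these with high probability, which leads to time $n^{O(\sqrt n)}$. The improvement those authors rank highest is to move the line, or to use a planar separator, so as to lower the expected or maximum number of cut-edges.

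Geometric separators [19] later brought the maximum down to $O(\sqrt n)$, and Fomin et al. obtain time $n^{O(\sqrt n)}$ on every input [11]. There is no structural reason to stop there, since a single edge splits an RSMT into two large parts.

The known obstacle is the $2^{\Omega(\sqrt n)}$ time bound of Kisfaludi-Bak, Nederlof and Węgrzycki [15], which assumes the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026. Bartlmae discusses them, and bases related bounds on the weaker assumption that 3SAT instances of size $m$ need time $2^{m^{1-o(1)}}$ [2]. A time bound of this weaker kind does not exclude cuts with $\sqrt n/\log n$ cut-edges. Nor can any time bound show that more than $n^{O(\sqrt n)}$ cuts must be tried.

We prove lower bounds on the choice of cut itself, with no exponential-time assumption. Section 4 shows that order $\sqrt n$ is optimal for polynomial-time rules unless P = NP. Section 5 gives the trade-off between the two classical algorithms. Below $c\sqrt n$ cut-edges, the product of guessed bits and cut-edges must be about $n$, unless NP ⊆ coNP/poly, and this is attained up to a logarithm. Section 6 gives an unconditional bound on random points for restricted families of cuts. None of these results bounds the running time of arbitrary algorithms.

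Our point sets use the rows of points with gaps introduced in [12]. The new ingredient is a comb that makes every balanced cut with few cut-edges reveal most of a hidden truth assignment. The use of codes and gap problems to make an approximate witness hard to find comes from [9,16]. The bounds on guessing rest on Drucker's direct product theorem [6], whose use for instances assembled from many small pieces appears in [7].

## 2 Formal Description of the Problem

The input is a set $V$ of $n$ points, with integer coordinates except in Section 6. It lies in the plane unless we say otherwise.

A *Steiner tree* $T$ is a tree whose vertices are placed at points, with one designated vertex at each input point. Its length $\ell(T)$ is the sum of the $L_1$ lengths of its edges. The least possible length is $\ell(V)$, and the *excess* of $T$ is $\ell(T)-\ell(V)$. An RSMT has excess zero. When its edges are drawn as shortest rectilinear paths, it has no overlaps or cycles.

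A *cut* is any subset $A\subseteq V$. We call its points red and the others blue. It is *balanced* if each color has at least $n/10$ points. The number of cut-edges, $\kappa(T,A)$, is the least number of edges whose removal separates all red points from all blue points. A curve separating the colors must meet at least this many edges. Let $\kappa(A)$ be the minimum of $\kappa(T,A)$ over all RSMTs. Some balanced cut has $\kappa(A)=1$, because there is an RSMT of maximum degree four.

A *cut rule with $b(n)$ bits* is a polynomial-time algorithm that takes $V$ and a string of $b(n)$ bits and outputs a cut. It *achieves* $k(n)$ if, for every sufficiently large input, some string yields a balanced cut with $\kappa(A)\le k(n)$. The rule need not know which string is the right one.

Throughout, $c$ is a small positive absolute constant, which may differ between theorems.

## 3 Description of the Hard Point Sets

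Let $\Phi$ be a CNF formula in $y_1,\dots,y_w$, with no variable repeated in a clause. The *span* of a clause is the interval from its least to its greatest variable index. A *layout in $h$ rows* assigns each clause to a row so that clauses in the same row have disjoint spans. Rows may be empty.

We use an $h\times w$ array of square *tiles* of constant side $L$, whose sides lie on half-integer lines. The *comb* is the spanning tree of the array that joins horizontal neighbors everywhere and vertical neighbors in the first column. A *track* is an axis-parallel segment of length 4 with ends in $4\mathbb Z^2$.

**Lemma 1** *From a layout of $\Phi$ one can compute in polynomial time a CNF formula $\Phi^\ast$ and a connected drawing made of tracks. Some track ends are marked as switches, one for each literal of $\Phi^\ast$. Removing the switches breaks the drawing into islands: a core for each variable, an island for each clause, and spine islands. The following hold.*

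*(a) A switch touches the core of its variable, the islands of the clauses containing its literal, and otherwise only spine islands. It is at distance more than 2 from every tile side.*

*(b) Every tile contains an integer point of a spine. Spines cross tile sides once for each edge of the comb, at unit edges called joints. Each clause island lies in one tile. Each core either lies in one tile or is a link, which crosses one side and has one switch in each of the two tiles. A core is at distance more than 2 from all tiles that it does not meet.*

*(c) If $\Phi$ is satisfiable, one can delete one switch of every variable and leave the drawing connected.*

*(d) Tile $(i,j)$ has a variable $y_{ij}$. Between it and the tile $(i+1,j)$ below is a link variable $z_{ij}$, whose positive switch is in the upper tile. Say that an assignment satisfies a tile if it satisfies the clauses there. If both of these tiles are satisfied, then $y_{ij}=z_{ij}=y_{i+1,j}$. If a clause of $\Phi$ is in row $i$, and the tiles of its span in that row are satisfied, then the values $y_{ij}$ satisfy it.*

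*Proof.* We proceed in five steps.

*Step 1.* Give each tile four variables $N,E,S,W$, one per side, and require $N=S$. This value is $y_{ij}$. Suppose the tile lies in the span of a clause in its row. Let $\lambda$ be the value of the literal of $y_j$ in that clause when $y_j=N$, or 0 if there is no such literal. Require $E=\lambda$ in the first column of the span, $E=W\vee\lambda$ in later columns, and also $E=1$ in the last. When adjacent tiles agree on shared sides, these conditions express exactly that $\Phi$ is satisfied.

Write each tile's conditions in CNF. Draw the variable-clause incidence graph in a disc inside the tile, with $N,E,S,W$ in order on its boundary. Remove crossings with Lichtenstein's crossover [17]. This is a planar formula with four outer variables whose only effect on them is to make opposite ones equal.

*Step 2.* For each shared side, let $u$ be its variable in the upper or left tile, and $u'$ its variable in the other tile. Put two link variables $z,z'$ on the side, and add the clauses
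$$u\Rightarrow z,\qquad z\Rightarrow u',\qquad u'\Rightarrow z',\qquad z'\Rightarrow u .$$
The two clauses containing $u$ go in its tile, and the other two go in the tile of $u'$.

*Step 3.* Replace every variable with three or more occurrences by a small cycle of copies, joined by implications, one copy per occurrence. Each variable now occurs at most three times, and each literal at most twice. Split each variable vertex into a path consisting of the positive switch, the core and the negative switch. Attach each clause to the switches of its literals. With at most three occurrences, those of equal sign are consecutive around the vertex, so no crossing arises.

*Step 4.* Within a tile, the variable paths and clause vertices are disjoint arcs and points, each meeting the boundary at most once. They do not disconnect the tile. We can therefore draw a tree, the spine, whose leaves are the tile's switches and a fixed point on each side that needs a joint. It otherwise meets the graph only in finitely many crossings with switch-clause edges.

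Consider a crossing with the edge from a literal $\lambda$ to a clause $\Gamma$. Introduce a variable $x$, replace $\lambda$ by $x$ in $\Gamma$, and add the clause $\lambda\vee\bar x$. Break the spine, and join both loose ends to both new switches, as in Figure 1. This does not change which assignments of the old variables extend to satisfying ones. Treat every crossing in this way. All switches then have degree at most four.

```
                switch λ
                    |
           clause (λ or not x)
                    |
          +--- switch not x ---+
          |         |          |
 spine ---+     core of x      +--- spine
          |         |          |
          +----- switch x -----+
                    |
                clause Γ
```

Figure 1: The spine crosses an edge through either switch of $x$.

*Step 5.* Expand clause and spine vertices of degree above four into trees. Redraw each tile along a sufficiently fine square grid, with links and joints at fixed places on the sides, and scale the grid edges to tracks. There are finitely many types of tile, so one constant $L$ serves for all and provides the stated clearances.

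Properties (a), (b) and (d) follow from the construction. For (c), extend a satisfying assignment to $\Phi^\ast$ and delete the switches of false literals. One switch survives in each copy of Figure 1, so the spine of each tile stays connected. The joints connect the tiles. Every surviving switch touches a spine, and every core and clause touches a surviving switch. □

The input $V$ consists of all integer points of the drawing except the switches. Thus $hw\le n\le L^2hw$. Let $q$ be the number of cores. If $\Phi$ is satisfiable, (c) gives
$$\ell(V)\le n+q-1. \tag{1}$$

Fix one input point on the spine of each tile. Given a cut, the color of this point is the *color of the tile*.

The next proof uses only (a)–(c) and the fact that the joints form a spanning tree of the tiles. We bound lattice degrees by 6, so that it applies unchanged in three dimensions.

**Lemma 2** *Let $\Phi$ be satisfiable, let $T$ have excess $\Delta$, and let $k=\kappa(T,A)\ge1$. There is an assignment that satisfies all but $6\Delta$ tiles. There is also a set of $O(k+\Delta)$ bad tiles, including the unsatisfied ones, such that the remaining good tiles have these properties.*

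*(i) All input points of a good tile, other than those on links, have the color of the tile.*

*(ii) Two good tiles that share a joint have the same color.*

*(iii) The points of a link between two good tiles have the color of the tile containing the switch of its true literal.*

*Proof.* Tracks with no common end are at least 4 apart. Hence two points of different islands at distance at most 3 lie on tracks that meet at a switch, and their distance is the sum of their distances to that switch. In particular, different islands are never adjacent in the integer lattice. By (a), different cores are at least 4 apart.

*The assignment.* Replace each coordinate $x$ of each vertex of $T$ by $\lfloor x+\theta\rfloor$, with $\theta$ uniform in $[0,1)$. This fixes $V$ and preserves expected length. Choose a $\theta$ that does not increase the length, and route each edge along a shortest lattice path. The set $U$ of lattice points covered is connected. By (1), $|U|\le n+q+\Delta$.

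Every island has a lattice neighbor in $U\setminus V$. Choose one for each core and call it the core's *plug*. The plugs are distinct and pairwise nonadjacent. Call the other points of $U\setminus V$ *strays*. There are at most $\Delta$ strays.

Suppose a plug is adjacent to a second island. Its neighbors in the two islands are then both adjacent to one switch, so the plug is that switch or a diagonal neighbor of it. This switch is unique, and it touches every island adjacent to the plug. We say that the plug *sits at* the switch, and we make the corresponding literal true. Assign the remaining variables arbitrarily.

A clause adjacent to a plug is true. Every false clause is therefore adjacent to a stray, so at most $6\Delta$ clauses are false.

*A forest with few components.* Deleting the $k$ cut-edges leaves $k+1$ subtrees, none containing designated vertices of both colors. Let $U_0,\dots,U_k$ be the connected lattice sets they cover, and let $U'$ be their union. Then
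$$\sum_i|U_i|\le\ell(T)+k+1\le n+q+\Delta+k .$$
The set $U'$ has at most $k+1$ components. Each core that is not a component has its own neighbor in $U'\setminus V$, so $|U'|\ge n+q-k-1$. Consequently, the points shared by two or more $U_i$ have total multiplicity at most $2(\Delta+2k+1)$.

Take a lattice spanning tree of each $U_i$. Delete all edges at shared points and at strays, and discard the strays. What remains is a forest $F$, on $V$ and some plugs, with $f=O(k+\Delta)$ components. An unshared input point of $U_i$ has its designated vertex in the $i$th subtree. Hence no component of $F$ contains input points of both colors.

*Counting by tiles.* Let the points of a core be *owned* by the tile containing its plug. By (b), the core meets that tile. Let every other vertex of $F$ be owned by the tile containing it.

An edge of $F$ whose ends have different owners must be a joint. For edges within an island this follows from (b). An edge from a plug to its core has one owner by definition. Any other edge at a plug leads to a spine or clause point adjacent to the switch at which the plug sits. By (a), both ends lie in the tile of that switch.

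Let there be $\tau$ tiles, and suppose $F$ omits $f'$ of the $\tau-1$ joints. Deleting the other joints from $F$ leaves $f+\tau-1-f'$ components. Each has a single owner, and every tile owns at least one. Thus $f'<f$, and fewer than $f$ tiles own more than one component.

Call a tile bad if it is unsatisfied, owns more than one component, or has an omitted joint. Properties (i) and (ii) follow. For (iii), the link is connected in $F$ to the spine of its owner, and so has the owner's color. Edges of $F$ can leave a core only through its plug. The plug is therefore adjacent to a second island, and sits at a switch in the owning tile. The literal of this switch is true. □

We now *decode* a cut into an assignment $\hat y$. In column $j$, find the first two consecutive tiles $(i,j)$ and $(i+1,j)$ of different colors. Set $\hat y_j=1$ if a fixed point on the core of $z_{ij}$ has the color of the upper tile. Otherwise, or if there are no such tiles, set $\hat y_j=0$. Decoding takes polynomial time and does not use $T$.

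**Lemma 3** *There is a constant $C$ with the following property. Let $\Phi$ be satisfiable, with each variable in at most $d$ clauses. Let $A$ be balanced, let $T$ have excess $\Delta$, and let $k=\kappa(T,A)$. If $k+\Delta\le h/C$, then $\hat y$ differs in at most $C(k+\Delta)$ places from an assignment that violates at most $6(d+1)\Delta$ clauses of $\Phi$.*

*Proof.* Take the assignment of Lemma 2, and put $y_j=y_{1j}$. By (d), a violated clause has an unsatisfied tile either in its own span and row, or in the column of one of its variables. Each unsatisfied tile accounts for at most $d+1$ clauses.

Call a row *clean* if it has no bad tile, and *dirty* otherwise. By (ii), the tiles of a clean row have one color. Suppose no clean row is blue. By (i) and (iii), every blue point then lies in or next to a dirty row. There are $O(L^2w(k+\Delta))$ such points. For large $C$ this is less than $hw/10$, contradicting balance.

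There is thus a clean blue row, and likewise a clean red row. Every column therefore contains a change of color. In a column with no bad tile, all the $z_{ij}$ equal $y_j$, and (iii) gives $\hat y_j=y_j$. □

## 4 How Few Cut-Edges?

We begin with the known upper bound. It is the concentric-cube argument of [3,19], included to match our definitions.

**Lemma 4** *In dimension $d=2$ or $3$, a cut rule with $O(\log n)$ bits achieves $O(n^{1-1/d})$.*

*Proof.* Let $Q$ be a smallest axis-parallel cube containing at least $n/10$ input points, and let $\rho$ be its side. A concentric cube with side in $[\rho,3\rho/2]$ is covered by at most eight cubes smaller than $Q$. It therefore defines a balanced cut.

Draw an RSMT with $O(n)$ segments, and clip them to the largest of these cubes. The ends of the clipped segments and the input points in the cube can be connected with length $O(\rho n^{1-1/d})$ [10]. By minimality, the clipped segments are no longer in total. Averaging over the side length gives a cube whose boundary is crossed $O(n^{1-1/d})$ times. The rule guesses the at most $2d$ input points that determine the bounding box of its contents. □

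This is optimal in the plane, even if the tree need not be minimal.

**Theorem 1** *Unless P = NP, no polynomial-time algorithm outputs, for every sufficiently large planar input, a list of cuts containing a balanced cut $A$ such that*
$$\kappa(T,A)+\ell(T)-\ell(V)\le c\sqrt n$$
*for some Steiner tree $T$. This holds even for inputs with coordinates $O(\sqrt n)$.*

*Proof.* We use the following form of the PCP theorem [8]. Consider 3CNF formulas with $m$ clauses, each on three distinct variables, in which every variable occurs five times. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

Pad such a formula to $w=m$ variables, and give each clause its own row. Then $\sqrt n\le Lm$. Suppose the formula is satisfiable and $A$ is as in the theorem. For small $c$, Lemma 3 applies, and $\hat y$ violates at most
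$$(36+5C)\,cLm<\gamma m$$
clauses. Decoding every cut in the list thus distinguishes the two cases. □

The algorithm of [21] can also be run as a heuristic, by capping the number of cut-edges. A *decomposition* of $V$ is a binary tree of subsets, with root $V$ and singleton leaves, in which each internal set is the disjoint union of its children. A Steiner tree $T$ has *width at most $k$* in it if $\kappa(T,X)\le k$ for all its sets $X$. Arora's shifted quadtrees give width $k$ at ratio $1+O(1/k)$ [1]. Other efficiently chosen subproblems can improve only the constant.

**Theorem 2** *There is a constant $c'>0$ with the following property. Fix $0<\alpha<1/2$, and put $k=n^\alpha$. Unless P = NP, no polynomial-time algorithm outputs, for every sufficiently large planar input, a family of subsets containing a decomposition in which some tree of length at most $(1+c'/k)\ell(V)$ has width at most $k$.*

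*Proof.* Let $V_0$ be the point set in the preceding proof, let $n_0=|V_0|$, and put $D=c\sqrt{n_0}$. Form $V$ from
$$g=\lfloor (D/2)^{1/\alpha}/n_0\rfloor$$
copies of $V_0$, translating the $i$th by $(iLm,iLm)$. For large $m$ we have $g\ge1$ and $D/3\le k\le D/2$.

Suppose the formula is satisfiable. Consecutive copies come within distance $4L$, so $\ell(V)\le g(\ell(V_0)+4L)$. Also $\ell(V_0)\le2n_0$, by (1). With $c'=c^2/20$ and $m$ large, the promised tree $T$ satisfies
$$\frac{\ell(T)}g\le\ell(V_0)+4L+\frac{3c'}D(2n_0+4L)\le\ell(V_0)+\frac D2 .$$

Move every vertex of $T$ to the nearest point of the square occupied by copy $i$. This gives a Steiner tree $T_i$ for that copy. The projections of the squares on either axis have disjoint interiors, so $\sum_i\ell(T_i)\le\ell(T)$. Some $T_i$ therefore has excess at most $D/2$.

Descend the decomposition, always to a child with the most points of copy $i$, until at most $2n_0/3$ of them remain. At least $n_0/3$ remain. They form a balanced cut of the copy, with at most $k\le D/2$ cut-edges in $T_i$. Decoding every listed set in every copy now solves the gap problem, as in Theorem 1. □

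## 5 How Many Cuts?

Fewer cut-edges can be had by guessing more bits. A trade-off of the following shape also underlies the planar separator of Grigni, Koutsoupias and Papadimitriou [13].

**Theorem 3** *In the plane, for $1\le k\le\sqrt n$, a cut rule with $O((n/k)\log n)$ bits achieves $k$.*

*Proof.* If $k$ is below a constant, guess a one-edge cut with $n$ bits. Otherwise put $K=\lfloor(k/44)^2\rfloor$. Take an RSMT $T$ in Hanan's grid [14], with its corners counted as vertices. We may assume it has $N\le4n$ vertices and maximum degree four.

Root $T$. While more than $N/K$ vertices remain, mark a lowest vertex whose remaining subtree has more than $N/K$ vertices, and set that subtree aside. Then mark all lowest common ancestors of marked vertices. At most $2K$ vertices are marked. Each component of unmarked vertices has at most $N/K$ vertices and at most two marked neighbors.

Enclose $T$ in a fixed large triangle, and extend it to a straight-line triangulation $G$. The *pieces* are the unmarked components, the marked vertices, and the three outer vertices. There are at most $14K$ pieces, and at most four edges of $T$ leave each one.

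Contract the pieces in $G$, and weight each by its number of input points. The planar separator theorem [18] partitions them into sets $X,Y,S$. No edge joins $X$ to $Y$, each of $X$ and $Y$ has weight at most $2n/3$, and $|S|\le\sqrt{8\cdot14K}\le11\sqrt K$.

Let $A$ consist of the input points in $X$. Every tree edge leaving $X$ enters $S$, so $\kappa(T,A)\le44\sqrt K\le k$. The set $Z$ of vertices in the pieces of $S$ has size $O(n/k)$. This is at most $n/10$ when $k$ exceeds a suitable constant, so $A$ is balanced.

It remains to describe $A$. Two vertices outside $Z$ that lie in one face of the induced plane graph $G[Z]$ are connected in $G-Z$. To see this, join them by a curve within that face, avoiding other vertices. Every edge it crosses has an end outside $Z$, and the vertices outside $Z$ in each triangle are mutually adjacent.

Hence no face of $G[Z]$ contains vertices of both $X$ and $Y$. The rule guesses $G[Z]$ and one bit per face, and recovers $A$ by point location. This takes $O(|Z|\log n)$ bits. □

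For the lower bounds we use the following consequence of Drucker's direct product theorem [6].

> Let $t=t(s)\ge s$ be polynomially bounded, and let $\delta>0$. Suppose that polynomial-size probabilistic circuits, given any $t$ strings of length $s$, output all $t$ bits telling which strings are in SAT with probability at least $2^{-O(t^{1-\delta})}$. Then NP ⊆ coNP/poly.

It is thus enough to compute these $t$ bits after guessing $O(t^{1-\delta})$ bits.

Following [6], we first guess how many of the strings are satisfiable. We then write a formula $\Psi$ with one block per string. A block contains a flag, a witness, an $s$-bit counter and auxiliary variables. Its clauses say that the witness satisfies the string if the flag is set, and that the counter equals the preceding counter plus the flag. The count starts at zero and must end at the guessed value. If the guess is right, $\Psi$ is satisfiable, and the flags of every satisfying assignment are the required bits.

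After padding, each block has $p$ variables and at most $p$ clauses, where $p\ge s$ is a fixed integer power of $s$. This power does not depend on $t$, provided $t<2^s$. The clauses of a block involve only that block and the preceding one. Using separate rows for odd and even blocks gives a layout of $\Psi$ with $pt$ columns and $2p$ rows.

**Theorem 4** *Fix $0\le\alpha\le1/2$ and $\epsilon>0$. Unless NP ⊆ coNP/poly, no cut rule with $O(n^{1-\alpha-\epsilon})$ bits achieves $k=\lceil cn^\alpha\rceil$ in the plane.*

*Proof.* We may assume $\epsilon<1/2$. Take $t=s^e$, where $e$ is a large constant.

Suppose first that $0<\alpha<1/2$. Put $w=pt$ and $h=\lceil C_1w^{\alpha/(1-\alpha)}\rceil$. Choose the constant $C_1$ so that
$$k\le2(L^2hw)^\alpha\le h/C .$$
For large $e$ we have $h\ge2p$, so $\Psi$ has a layout in $h$ rows. Build its point set, guess the rule's string, and decode the resulting cut. By Lemma 3 with $\Delta=0$, we obtain a satisfying assignment with at most $Ck$ errors. Guess their positions and correct them.

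Since $n=\Theta(w^{1/(1-\alpha)})$, the number of bits guessed is
$$O\big(w^{1-\epsilon}+w^{\alpha/(1-\alpha)}\log w\big)=O(w^{1-2\delta})$$
for some $\delta>0$ independent of $e$. For large $e$ this is $O(t^{1-\delta})$, as required.

When $\alpha=1/2$ there are too many errors to guess, so we correct them with a code. Spielman's codes have linear-size encoding circuits and a polynomial-time decoder that corrects a constant fraction of errors [20]. Add to $\Psi$ the variables and clauses of a circuit that encodes all its $pt$ variables. The new formula has a layout with $h=w=O(pt)$, and the codeword occupies $\Omega(w)$ columns.

Now $k\le cLw+1$. For small $c$, Lemma 3 applies and leaves few enough errors for the code to correct. Only $O(w^{1-2\epsilon})$ bits were guessed, and we conclude as before.

Finally, a rule violating the theorem for $\alpha=0$ would violate it with both $\alpha$ and $\epsilon$ replaced by $\epsilon/2$. □

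In particular, under this assumption, no rule has both its bits and its cut-edges bounded by $n^{1/2-\epsilon}$. The exponent $1/2$ of [21] therefore cannot be lowered in the worst case by running through the cuts of a rule and enumerating the cut-edges of each.

Theorem 3 depends on planarity. In three dimensions, any fixed improvement of the exponent in Lemma 4 costs almost as many bits as writing down the whole cut.

**Theorem 5** *Fix $0\le\alpha<2/3$ and $\epsilon>0$. Unless NP ⊆ coNP/poly, no cut rule with $O(n^{1-\epsilon})$ bits achieves $k=n^\alpha$ in three dimensions.*

*Proof.* Put $v=2s^e$, $h=2p$, $K=v^2/h$ and $t=Kv$, where $e$ is a large constant. Divide the $t$ strings into $K$ groups of $v$. For each group, guess its count and build the $h\times pv$ array for its formula $\Psi$, omitting the joints between different rows. Call this array a *sheet*.

Thicken each tile to a cube, with its drawing in a fixed plane of tracks near the middle. Stack the sheets so that all $v^2$ rows are parallel and their ends form a $v\times v$ array.

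We join the rows using *blank* tiles, which contain only a spine connecting their joints. Take a further $v\times v$ layer of blank tiles, and join them into one path, the *trunk*. The Cube Wiring Theorem [3] realizes any bijection between two $v\times v$ arrays, on opposite faces of a grid cube of side $O(v)$, by vertex-disjoint paths. Use it to join every row to its own trunk tile, by a bijection to be chosen below. A row, its path and its trunk tile form a *tooth*.

The joints form a spanning tree of all the tiles, so Lemma 2 applies when the counts are right. We have $n=\Theta(pv^3)$, and blank tiles hold only $O(v^3)=o(n)$ points. Since $3\alpha<2$, a large $e$ ensures $k\log n=o(K)$.

Consider a balanced cut with at most $k$ cut-edges in an RSMT. Label a trunk position dirty if its tooth has a bad tile. Otherwise label it with the common color of the tooth's tiles. There are $O(k)$ dirty positions, and consecutive positions that are not dirty have the same color.

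Each color labels at least $\beta v^2$ positions, for a constant $\beta>0$. Indeed, only $o(n)$ points lie in blank tiles or in or next to dirty rows. Every other point has the color of its own row or of a neighboring row in its sheet.

At most $2^{O(k\log n)}=2^{o(K)}$ labelings have the properties in the last two paragraphs. Fix one, choose the bijection at random, and put $j=\lceil K/\sqrt h\rceil$. The probability that some $j$ sheets all lack a red row, or all lack a blue row, is at most
$$2\cdot2^K(1-\beta)^{jh}\le2^{-K}$$
for large $s$. So there is one bijection under which, for every such labeling, all but at most $2j$ sheets have clean rows of both colors. It depends only on $s$, and we build it into the circuit.

Since $\Delta=0$, every sheet carries a satisfying assignment. In a sheet with clean rows of both colors, decoding reads every column without a bad tile correctly, as in Lemma 3. We therefore obtain all the flags by guessing the following:

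- the $K$ counts;
- the rule's string;
- the exceptional sheets and their flags;
- the $O(k)$ misread columns in the other sheets.

The number of bits is
$$O\big(K\log v+n^{1-\epsilon}+t/\sqrt p+k\log n\big).$$
Here $n=\Theta(p^2t)$ and $t$ is polynomial in $s$. For a large fixed $e$, the total is $O(t^{1-\delta})$ for some $\delta>0$. □

## 6 Random Points

For the distribution studied in [21] we have an unconditional bound, though only for restricted cuts. Like the analysis of Bern [4], it counts local configurations.

**Theorem 6** *Fix a family of at most $2^{c\sqrt n}$ measurable regions, and then draw $n$ independent uniform points in the unit square. With probability $1-2^{-\Omega(\sqrt n)}$, every balanced cut $V\cap S$ with $S$ in the family has $\kappa(V\cap S)\ge c\sqrt n$.*

*Proof.* By the union bound it suffices to treat one region $S$. We may assume that it covers between $1/12$ and $11/12$ of the square, since otherwise the cut is balanced with probability $2^{-\Omega(n)}$.

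Divide the square into $M\times M$ cells, with $M=\lceil\sqrt n\rceil$, and take the cell side as the unit of length. Call a cell red if at least $1/24$ of it lies in $S$, and blue if at least $1/24$ lies outside. Every cell has at least one color, and each color is held by at least $1/24$ of the cells.

Either $M/24$ rows contain both colors, or there is an all-red row and an all-blue row, and then every column contains both. In either case there are $\Omega(M)$ disjoint boxes of side 400, each centered on a red cell that equals or adjoins a blue cell.

Call a box *marked* if it contains exactly two input points: a point $a\in S$ in the red cell and a point $a'\notin S$ in the blue cell. For a Poisson sample of mean size $n$, the boxes are marked independently, each with probability bounded away from zero. Conditioning on exactly $n$ points multiplies probabilities by $O(\sqrt n)$. Hence $\Omega(M)$ boxes are marked, except with probability $2^{-\Omega(M)}$.

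We claim that in every RSMT the path from $a$ to $a'$ stays in their box. Suppose it leaves. Its first 90 units lie more than 100 units from the boundary. Every stretch of it longer than 3 contains a branch point, since otherwise an edge $aa'$ would be a shorter replacement. Those 90 units thus contain at least 22 branch points.

From each of these, a side branch leads to an input point outside the box. The branches are disjoint, so more than 2200 units of the tree lie inside the box. But the boundary of the box and two segments from $a$ and $a'$ could replace them, with length at most 2000. This proves the claim.

The marked boxes give disjoint paths from red to blue points, and each path needs a cut-edge. □

The theorem covers axis-parallel lines, and rectilinear polygons with $o(\sqrt n/\log n)$ corners, even when these are chosen after seeing the points. With probability $1-O(1/n)$, the input coordinates on each axis are at least $n^{-3}$ apart. The corners can then be moved to multiples of $n^{-4}$ in $[-1,2]^2$ without changing the cut, and there are only $2^{o(\sqrt n)}$ such polygons.

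## 7 Future Work

We have shown that a polynomial-time choice of cut gains at most a constant factor over a square in the worst case, unless P = NP. We have also found the exponent of the number of bits needed to gain more, unless NP ⊆ coNP/poly. Several questions remain.

- On uniformly random points, can a polynomial-time rule reach $o(\sqrt n)$ cut-edges by using curves with many corners?
- Theorems 3 and 4 leave a gap between $n^{1-\epsilon}/k$ and $(n/k)\log n$. Do $O(n/k+\log n)$ bits suffice?
- Does Theorem 5 extend to $cn^{2/3}$ cut-edges?
- Lemma 2 relies on rounding a tree to the lattice at no cost. Do the same bounds hold for Euclidean Steiner trees and tours?
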